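# Kolmogorov–Smirnov Theory for Concave ROC Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling error of an empirical receiver operating characteristic (ROC) curve depends on the unknown curve and on its slope. We show that concavity yields a universal bound. If the error is measured at a fixed number of alarms, the diagonal is asymptotically least favourable among all concave ROC curves, and Kolmogorov's distribution bounds the maximal error. The remainder is $O(m^{-1/4}(\log m)^{3/4})$ in the effective sample size $m$, uniformly over concave curves and class proportions. Ties, kinks, straight edges, and unbounded slopes are allowed. We obtain closed-form simultaneous confidence bands, goodness-of-fit tests, and tests of equality and dominance for independent studies, all of which are uniformly asymptotically valid under concavity.

The key is an exact identity: the Gaussian approximation to the error, plus an independent Gaussian process, is a time-changed Brownian bridge. Among regular ROC curves strictly above the diagonal, this property characterizes concavity. We also determine the asymptotic minimax error probabilities with and without concavity. For balanced classes and 95% confidence, dropping concavity multiplies the worst-case sample size by an asymptotic factor of 2.37.

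## 1 Introduction

Diagnostic tests, weather forecasts, credit scores, and classifiers are routinely judged by an ROC curve computed from a finite sample. A reader of such a plot needs to know how far it can be from the population curve, and whether two plots differ by more than chance. For distribution functions, Kolmogorov and Smirnov answered both questions with a single distribution. For ROC curves the limit law involves the slope of the unknown curve, which may be discontinuous or unbounded.

To fix ideas, let a marker $X$ have the cumulative distribution function (CDF) $F_0$ among negative cases and $F_1$ among positive cases. Its *ROC curve* $R$ consists of the points $(1-F_0(x),1-F_1(x))$ of false alarm rate and hit rate, completed by straight lines to a curve from $(0,0)$ to $(1,1)$. The *empirical ROC curve* $\hat R$ arises in the same way from independent samples of $n_0$ negative and $n_1$ positive cases. If the cases are sampled jointly, our results apply conditionally on the outcomes.

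Gneiting and Vogel (2018) show that every nondecreasing curve between these two corners is an ROC curve. For regular and for discrete markers they prove that the curve is concave precisely when the conditional event probability is nondecreasing, and they argue that this is what justifies thresholding the marker. Their bands and tests are parametric, and their limit theory leaves out discrete markers and straight edges.

We show that concavity alone is enough for a Kolmogorov–Smirnov theory. Let $\Delta(\hat R,R)$ be the largest difference in the number of hits when the two curves are operated at the same total number of alarms. Put $m=n_0n_1/(n_0+n_1)$, and let

$$
K(\lambda)=P\Big(\sup_{0\le v\le1}|B(v)|\le\lambda\Big)=1-2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2\lambda^2}
$$

be Kolmogorov's CDF, where $B$ is a Brownian bridge. Our main theorem implies that there is a universal constant $C$ such that

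$$
P\big(\Delta(\hat R,R)>\lambda\sqrt m\big)\le 1-K(\lambda)+C\,m^{-1/4}(\log m)^{3/4} \tag{1}
$$

for every concave $R$, every $\lambda>0$, and all sample sizes with $m\ge2$. The bound is asymptotically attained at the diagonal, and no estimator has a smaller asymptotic worst case. The same bound governs the difference between two independent empirical versions of a concave curve, whatever the four sample sizes.

Earlier work follows three main lines. The first controls the two empirical CDFs separately. Campbell (1994) combines two Kolmogorov–Smirnov bands into rectangles around the empirical curve. Hajek and Kang (2022) and Shi et al. (2026) apply the inequality of Dvoretzky et al. (1956) and Massart (1990) to each sample, in settings with concave curves. These bounds hold in finite samples, but their constants gain nothing from concavity. When $n_0=n_1$, Proposition 2 of Hajek and Kang bounds the probability in (1) by $4e^{-\lambda^2}$, whereas $1-K(\lambda)\le2e^{-2\lambda^2}$.

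The second line derives curve-dependent limits for the vertical error and calibrates them by estimation or resampling. In the supremum norm this requires conditions on the slope or a restriction to an interior interval (Aly et al. 1987, Hsieh and Turnbull 1996, Horváth et al. 2008). Beare and Kaji (2026) give a necessary and sufficient condition for convergence in $L_1$.

The third line concerns tests of concavity, based on the vertical $L_p$-distance between the empirical curve and its concave hull (Carolan and Tebbs 2005). Beare and Moon (2015) prove that the diagonal is least favourable for that statistic when $p\le2$, and that this fails for $p>2$, including the supremum norm. Their result is the closest precedent that we know for a least favourable concave curve. Ours concerns the estimation error itself, and it holds in a supremum norm because of the direction in which the error is measured.

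Section 2 proves the Gaussian identity behind (1) and its converse. Section 3 states the main theorem and derives bands, tests, and minimax results. Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2 A Gaussian characterization of concavity

### 2.1 Gain functions

Fix weights $\nu_0,\nu_1>0$, which for a single study will be the sample sizes, and put

$$
\nu=\nu_0+\nu_1,\qquad m=\nu_0\nu_1/\nu .
$$

For each $t\in[0,\nu]$ an ROC curve $R$ has exactly one point $(p(t),q(t))$ with $\nu_0\,p(t)+\nu_1\,q(t)=t$. We call

$$
h(t)=h_R(t)=\nu_1\,q(t)
$$

the *gain function*. It gives the number of hits among $t$ alarms. It is nondecreasing and 1-Lipschitz, with $h(0)=0$ and $h(\nu)=\nu_1$.

An ROC curve is *concave* if the part of the unit square on or below it is convex, which allows for a vertical edge at the origin. Since the change of coordinates is linear, $R$ is concave if and only if $h$ is. The concave hull of a curve corresponds to the least concave majorant of its gain function.

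For ROC curves $R$ and $S$ let

$$
\Delta^+(R,S)=\sup_t\,\big(h_R(t)-h_S(t)\big),\qquad \Delta(R,S)=\sup_t\,|h_R(t)-h_S(t)| .
$$

Thus $\Delta(R,S)\le r$ means that $S$ lies between the translates of $R$ by $\pm\,r\,(-1/\nu_0,\,1/\nu_1)$. If $\nu_0=\nu_1$, then $\Delta/\nu_0$ is the Lévy distance.

Suppose that at some threshold the numbers of false alarms and hits deviate from their means by $\xi_0$ and $\xi_1$. If $h$ has slope $c$ there, the gain function is in error by approximately $\xi_1-c\,(\xi_0+\xi_1)$. This leads to the process

$$
G(t,c)=(1-c)\sqrt{\nu_1}\,B_1(q(t))-c\sqrt{\nu_0}\,B_0(p(t)), \tag{2}
$$

where $B_0$ and $B_1$ are independent Brownian bridges. For differentiable $h$ and $c=h'(t)$ this is, up to scale, the limit of the two-sample rank process of Pyke and Shorack (1968). To accommodate kinks, we index $G$ by the supporting lines of a concave $h$, that is, by the compact set

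$$
\Gamma=\big\{(t,c)\in[0,\nu]\times[0,1]:\ h(r)\le h(t)+c\,(r-t)\ \text{ for all } r\in[0,\nu]\big\}.
$$

Every $t\in[0,\nu]$ is the first coordinate of some point of $\Gamma$.

### 2.2 Concave ROC curves and the Brownian bridge

Define

$$
\begin{aligned}
u(t,c)&=(1-c)\,q(t)+c\,p(t),\\
d(t,c)&=h(t)-ct,\\
e(t,c)&=h(t)+c\,(\nu-t)-\nu_1 .
\end{aligned}
$$

The line of slope $c$ through $(t,h(t))$ passes above the two endpoints of the gain function by the amounts $d$ and $e$, respectively.

**Theorem 1.** *Let $R$ be concave, and let $W$ be a Brownian motion independent of $G$. On $\Gamma$ define*

$$
N=\nu^{-1/2}\,e\;W(d/e),
$$

*with $N=0$ where $e=0$. Then $G+N$ has the same finite-dimensional distributions on $\Gamma$ as $\sqrt m\,B(u)$.*

*Proof.* We begin with an identity that holds for any ROC curve, any $s\le t$, and any $b,c\in[0,1]$:

$$
\operatorname{Cov}\big(G(s,b),G(t,c)\big)+\frac{d(s,b)\,e(t,c)}{\nu}=m\,u(s,b)\,\big(1-u(t,c)\big). \tag{3}
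$$

To verify it, put

$$
x_0=b\,p(s),\quad x_1=(1-b)\,q(s),\quad y_0=c\,(1-p(t)),\quad y_1=(1-c)(1-q(t)).
$$

The covariance equals $\nu_0x_0y_0+\nu_1x_1y_1$. Furthermore, $d(s,b)=\nu_1x_1-\nu_0x_0$ and $e(t,c)=\nu_0y_0-\nu_1y_1$, while $u(s,b)=x_0+x_1$ and $1-u(t,c)=y_0+y_1$. Hence (3) is the polynomial identity

$$
\nu\,(\nu_0x_0y_0+\nu_1x_1y_1)+(\nu_1x_1-\nu_0x_0)(\nu_0y_0-\nu_1y_1)=\nu_0\nu_1\,(x_0+x_1)(y_0+y_1).
$$

Now we use concavity. The set $\Gamma$ is totally ordered by declaring that $(s,b)\preceq(t,c)$ if $s\le t$ and $b\ge c$. For such a pair,

$$
u(t,c)-u(s,b)=(1-b)\big(q(t)-q(s)\big)+b\big(p(t)-p(s)\big)+(b-c)\big(q(t)-p(t)\big)\ge0,
$$

because a concave curve lies on or above the diagonal. So the right-hand side of (3) is the covariance function of $\sqrt m\,B(u)$.

On $\Gamma$ we also have

$$
d(t,c)=\max_r\,\{h(r)-cr\},\qquad e(t,c)=\max_r\,\{h(r)+c\,(\nu-r)\}-\nu_1 .
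$$

Both quantities are nonnegative. In the order $\preceq$, the first is nondecreasing and the second is nonincreasing. Therefore $d/e$ is nondecreasing where $e>0$, and

$$
\operatorname{Cov}\big(N(s,b),N(t,c)\big)=d(s,b)\,e(t,c)/\nu\qquad\text{for }(s,b)\preceq(t,c).
$$

This also holds if $e(t,c)=0$. By (3), the centred Gaussian processes $G+N$ and $\sqrt m\,B(u)$ have the same covariance function. ∎

Removing independent noise makes a Gaussian process more concentrated. We state the consequence in a form that will also cover ties, and prove it in Appendix A.1.

**Corollary 2.** *Let $R$ be concave. Let $\bar G$ be a centred Gaussian process on $\Gamma$ with continuous paths, such that $G$ is distributed as the sum of $\bar G$ and an independent centred Gaussian process, which may vanish. Then*

$$
P\Big(\sup_\Gamma|\bar G|>\lambda\sqrt m\Big)\le1-K(\lambda)\quad\text{for }\lambda>0,
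$$

$$
P\Big(\sup_\Gamma\bar G>\lambda\sqrt m\Big)\le e^{-2\lambda^2}\quad\text{for }\lambda\ge0.6 .
$$

In particular, (3) gives $\operatorname{Var}G=m\,u(1-u)-de/\nu\le m/4$ on $\Gamma$. If $R$ consists of two straight segments, then $de=0$ along both of them. The maximal variance $m/4$ is therefore attained by concave curves with one long segment whose slope is slightly above or slightly below one.

This observation singles out the direction in which the error is measured. Replacing $(\nu_0,\nu_1)$ in the distance by nonproportional weights $(\omega_0,\omega_1)$ multiplies the error on a segment of slope $\sigma$ by a constant times $(\nu_0+\nu_1\sigma)/(\omega_0+\omega_1\sigma)$. This factor is strictly monotone in $\sigma$, so some concave curve would then have a larger maximal variance than the diagonal.

### 2.3 A converse

Following Gneiting and Vogel (2018), we call an ROC curve *regular* if $F_0$ and $F_1$ have an interval as their common support and have continuous, strictly positive densities in its interior. Then $h'$ exists on $(0,\nu)$, is continuous, and takes values in $(0,1)$. Whether or not $h$ is concave, we can regard $G$ and $u$ as functions of $t\in(0,\nu)$ by setting $c=h'(t)$.

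**Theorem 3.** *Let $R$ be regular and strictly above the diagonal, except at its endpoints. Then the following statements are equivalent.*

*(a) The curve $R$ is concave.*

*(b) There is a centred Gaussian process $N$, independent of $G$, such that $G+N$ has the same finite-dimensional distributions as $\sqrt m\,B(u)$.*

The proof is in Appendix A.1. The known characterizations of concavity refer to the likelihood ratio or the conditional event probability. Theorem 3 adds one that refers to sampling error.

## 3 Confidence bands, testing, and minimax estimation

### 3.1 The Kolmogorov bound

We treat two designs at once. In both, $\hat R$ is the empirical version of $R$ based on $n_0$ negative and $n_1$ positive cases.

- *One study.* We compare $\hat R$ with $\hat R'=R$, and take $\nu_y=n_y$ for $y=0,1$.
- *Two studies.* We compare $\hat R$ with the empirical curve $\hat R'$ from an independent study with $n_0'$ negative and $n_1'$ positive cases, and take $1/\nu_y=1/n_y+1/n_y'$.

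In the second design,

$$
\frac1m=\frac1{n_0}+\frac1{n_1}+\frac1{n_0'}+\frac1{n_1'} .
$$

The two markers may have different distributions and different patterns of ties.

**Theorem 4.** *There is a universal constant $C$ with the following property. Let $R$ be concave and $m\ge2$. In the design with two studies, suppose that both markers have the ROC curve $R$. Put $\varepsilon_m=C\,m^{1/4}(\log m)^{3/4}$. Then*

$$
P\big(\Delta(\hat R,\hat R')>\lambda\sqrt m+\varepsilon_m\big)\le1-K(\lambda)+C/m\qquad\text{for }\lambda>0, \tag{4}
$$

$$
P\big(\Delta^+(\hat R,\hat R')>\lambda\sqrt m+\varepsilon_m\big)\le e^{-2\lambda^2}+C/m\qquad\text{for }\lambda\ge0.6 . \tag{5}
$$

*The bounds remain valid if the two curves are interchanged, and if both are replaced by their concave hulls.*

*If $R$ is the diagonal and the markers are continuous, then $\Delta(\hat R,\hat R')/\sqrt m$ converges in distribution to $K$ as $m\to\infty$.*

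Since $K$ has a bounded density, (4) implies (1). The proof, in Appendix A.2, replaces differentiation by the inequality for supporting lines. It also uses the bound $c\le\nu_1/t$ on $\Gamma$, which keeps the remainder small however unbalanced the classes are.

Some remainder is necessary, as the next example shows. Thus the exact analogue of Massart's (1990) inequality is false.

**Example.** Take a continuous marker whose ROC curve is the polygon through $(0,0)$, $(\frac12,1)$, and $(1,1)$. Let $n_0=n_1=k$ be a multiple of 10, and consider the threshold with $(p,q)=(\frac38,\frac34)$. Write $D(a\,\|\,b)$ for the Kullback–Leibler divergence between Bernoulli distributions. The empirical point at this threshold equals $(0.5,0.7)$ with probability at least

$$
(k+1)^{-2}\exp\big\{-k\,D(0.5\,\|\,\tfrac38)-k\,D(0.7\,\|\,\tfrac34)\big\}\ge(k+1)^{-2}e^{-0.039\,k}.
$$

On that event there are $0.7k$ hits among $1.2k$ alarms, whereas $h(1.2k)=0.8k$. Hence $\Delta(\hat R,R)\ge\lambda\sqrt m$ with $2\lambda^2=0.04k$. Letting $k\to\infty$ shows that there is no constant $A$ such that $P(\Delta(\hat R,R)\ge\lambda\sqrt m)\le Ae^{-2\lambda^2}$ for all $\lambda$ and all sample sizes.

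### 3.2 Confidence bands and tests

Let $\kappa_\alpha$ solve $K(\kappa_\alpha)=1-\alpha$, so that $\kappa_{0.05}\approx1.358$. Write $\operatorname{hull}S$ for the concave hull of a curve $S$.

**Corollary 5.** *Let $0<\alpha\le0.4$. Each of the following procedures errs with probability at most $\alpha+O(m^{-1/4}(\log m)^{3/4})$, with a universal implied constant. For the tests, an error is a false rejection.*

*(a) Confidence band. For a concave $R$, assert that $R$ lies between the translates of $\hat R$, or of $\operatorname{hull}\hat R$, by*

$$
\pm\,\kappa_\alpha\sqrt m\,\big(-1/n_0,\ 1/n_1\big).
$$

*(b) Goodness of fit. For any class $\mathcal C$ of concave ROC curves, reject the hypothesis $R\in\mathcal C$ if $\inf_{S\in\mathcal C}\Delta(\hat R,S)>\kappa_\alpha\sqrt m$.*

*(c) Equality. For two independent studies, reject the hypothesis of a common concave ROC curve if $\Delta(\hat R,\hat R')>\kappa_\alpha\sqrt m$.*

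*(d) Dominance. For two independent studies with ROC curves $R$ and $R'$, where $R'$ is concave, reject the hypothesis that $R$ lies nowhere above $R'$ if*

$$
\Delta^+(\operatorname{hull}\hat R,\operatorname{hull}\hat R')>\sqrt{\tfrac12\,m\log(1/\alpha)} .
$$

Parts (a) to (c) follow directly from (4), and part (d) is proved in Appendix A.3. In (b), the class $\mathcal C$ can be the concave binormal family, the concave members of the beta family of Gneiting and Vogel (2018) with or without straight edges, or the class of all concave curves. None of the procedures needs smoothing or resampling.

Table 1 compares the band with Campbell's (1994) rectangles. With $n=n_0+n_1$ and $\pi_y=n_y/n$, our displacements at the 95% level are $1.358\sqrt{\pi_1/n_0}$ horizontally and $1.358\sqrt{\pi_0/n_1}$ vertically. The rectangles use $1.478/\sqrt{n_0}$ and $1.478/\sqrt{n_1}$. Both displacements are therefore smaller at every class proportion.

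**Table 1.** Horizontal and vertical displacements for 95% bands, using asymptotic critical values.

| $n_0$ | $n_1$ | Corollary 5(a), concave curves | Rectangles, any curve |
|---:|---:|:---:|:---:|
| 100 | 100 | 0.096, 0.096 | 0.148, 0.148 |
| 900 | 100 | 0.014, 0.129 | 0.049, 0.148 |
| 9900 | 100 | 0.0014, 0.135 | 0.015, 0.148 |

The band also controls decisions. The smallest attainable misclassification cost at the cost parameter $c\in[0,1]$ is

$$
\min_{(p,q)\in R}\big\{c\,\pi_0\,p+(1-c)\,\pi_1(1-q)\big\}=(1-c)\,\pi_1-\frac1n\max_t\,\{h(t)-ct\}.
$$

For concave $R$ this is, up to normalization, the Murphy curve of the recalibrated marker (Ehm et al. 2016). Whenever the band covers $R$, the empirical version is accurate to within $\kappa_\alpha\sqrt{\pi_0\pi_1/n}$ for all $c$ simultaneously.

### 3.3 Minimax estimation

Consider a single study. For a class $\mathcal C$ of ROC curves let

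$$
M(\lambda,\mathcal C)=\inf_{\tilde h}\ \sup_{F_0,F_1:\ R\in\mathcal C}\ P\Big(\sup_t|\tilde h(t)-h_R(t)|>\lambda\sqrt m\Big).
$$

The infimum extends over all estimators of the gain function. They may use the marker values as well as the ranks.

**Theorem 6.** *Let $\lambda>0$.*

*(a) If $\mathcal C$ is the class of concave ROC curves and $m\to\infty$, then*

$$
M(\lambda,\mathcal C)\to1-K(\lambda).
$$

*(b) If $\mathcal C$ is the class of all ROC curves, $n\to\infty$, and $n_1/n\to\pi\in(0,1)$, then*

$$
M(\lambda,\mathcal C)\to1-K\big(\lambda\sqrt\pi\big)\,K\big(\lambda\sqrt{1-\pi}\big).
$$

*The empirical ROC curve is asymptotically minimax in both cases, and its concave hull is asymptotically minimax in case (a).*

The proof is in Appendix A.4. The midline of a band is an estimator. So by (a), no band of half-width $\lambda\sqrt m$ with $\lambda<\kappa_\alpha$ can have asymptotic coverage $1-\alpha$ uniformly over the concave curves.

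For balanced classes, the limits in (a) and (b) equal $0.05$ at $\lambda\approx1.358$ and $\lambda\approx2.090$, respectively. The sample size needed for a given accuracy is proportional to $\lambda^2$, which gives the ratio $2.37$. The ratio grows without bound as $\pi$ approaches 0 or 1.

This contrasts with the estimation of a single CDF, where concavity leaves the asymptotic minimax risk unchanged (Kiefer and Wolfowitz 1976, Millar 1979). ROC curves correspond to CDFs as mathematical objects, but concavity has a different statistical value for them.

## 4 Discussion

Concavity has been advocated because it makes ROC curves interpretable. Theorems 1 and 4 show that it also limits their sampling error. Asymptotically, estimating a concave curve is never harder than estimating the diagonal, which is the null case of the classical two-sample problem.

Gneiting and Vogel (2018) ask whether a marker should be processed by the pool-adjacent-violators algorithm, which replaces $\hat R$ by its concave hull, before a concave model is fitted. Our results answer the nonparametric counterpart of this question for the distance $\Delta$. Taking the hull never increases the distance to a concave curve, by the argument of Marshall (1970). However, the whole gain in Theorem 6 is already realized by the raw empirical curve.

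The results have limitations. The constant $C$ has not been made explicit, so the nominal levels in Corollary 5 are asymptotic, and we do not claim that the order of the remainder is optimal. The procedures are conservative for strong markers, where the term $de/\nu$ in (3) is large. Finally, the comparisons require independent studies and do not cover two markers measured on the same cases.

## Appendix: Proofs

### A.1 Gaussian comparisons

We use two classical results about a centred Gaussian vector $A$.

- For a symmetric convex set $S$ and any $x$, we have $P(A+x\in S)\le P(A\in S)$ (Anderson 1955).
- If $A$ is nonsingular, the map $S\mapsto\Phi^{-1}(P(A\in S))$ is concave under Minkowski combinations of convex sets, where $\Phi$ is the standard normal CDF (Ehrhard 1983).

Passing from these inequalities to comparisons of Gaussian vectors is standard. We include the steps for completeness.

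*Proof of Corollary 2.* By continuity of the paths, it suffices to consider a finite subset of $\Gamma$. Let $A$ be the restriction of $\bar G$ to this set. By Theorem 1 there is an independent centred Gaussian vector $V$ such that $A+V$ is distributed as the restriction of $\sqrt m\,B(u)$. Conditioning on $V$ and applying Anderson's inequality to a cube gives the two-sided bound.

For the one-sided bound let $S=\{x:\max_ix_i\le\lambda\sqrt m\}$. As $\lambda\ge0.6$,

$$
P(A+V\in S)\ge P(\sup B\le\lambda)=1-e^{-2\lambda^2}>\tfrac12 .
$$

Suppose first that $A$ is nonsingular. The function $f(x)=\Phi^{-1}(P(A+x\in S))$ is finite, and it is concave by Ehrhard's inequality. Hence $f(x)\le f(0)+v^\top x$ for some vector $v$. With $\sigma^2=\operatorname{Var}(v^\top V)$,

$$
\tfrac12<P(A+V\in S)=E\,\Phi(f(V))\le E\,\Phi\big(f(0)+v^\top V\big)=\Phi\Big(\frac{f(0)}{\sqrt{1+\sigma^2}}\Big).
$$

It follows that $f(0)>0$, and so $P(A+V\in S)\le\Phi(f(0))=P(A\in S)$.

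If $A$ is singular, add $\delta$ times an independent standard normal vector and let $\delta\to0$. Neither limit law charges the boundary of $S$, since $\lambda>0$. ∎

*Proof of Theorem 3.* Theorem 1 shows that (a) implies (b). Assume (b), and write $G_t,u_t,d_t,e_t$ for the values at $(t,h'(t))$.

For $0<s<t<\nu$ the pair $B_1(q(s)),B_1(q(t))$ is nonsingular. Since $h'<1$, it follows from (2) that $\operatorname{Var}(G_t-G_s)>0$, and then (b) forces $u_s\ne u_t$. The function $u$ is continuous and lies between $p$ and $q$, so it tends to 0 and 1 at the two ends. Being injective, it is increasing. Identity (3) now yields

$$
\operatorname{Cov}(N_s,N_t)=d_se_t/\nu\qquad\text{for }s\le t .
$$

Let $g(t)=h(t)-t\nu_1/\nu$, which is positive on $(0,\nu)$. Its tangent at $s$ is

$$
\ell_s(t)=\big(d_s(\nu-t)+e_s\,t\big)/\nu .
$$

We have $d_se_s=\nu\operatorname{Var}N_s\ge0$ and $\ell_s(s)=g(s)>0$. So $d_s$ and $e_s$ are nonnegative and not both zero. For $s\le t$ the Cauchy–Schwarz inequality gives $(d_se_t)^2\le d_se_s\,d_te_t$, and hence $d_se_t\le d_te_s$. Thus $\rho_t=d_t/(d_t+e_t)$ is nondecreasing.

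The function

$$
\varphi(t,\rho)=\frac{1-2\rho}{\rho\,(\nu-t)+(1-\rho)\,t}
$$

is decreasing in $\rho\in[0,1]$, because its derivative in $\rho$ is $-\nu$ divided by the squared denominator. Moreover,

$$
\frac{\mathrm d}{\mathrm dt}\log\frac{g(t)}{\ell_s(t)}=\varphi(t,\rho_t)-\varphi(t,\rho_s).
$$

This derivative is nonnegative for $t<s$ and nonpositive for $t>s$. Since $g(s)=\ell_s(s)$, we conclude that $g\le\ell_s$. A function that lies below all of its tangents is concave. ∎

### A.2 Proof of Theorem 4

Throughout, $C$ denotes universal constants whose values may change. We may assume that $m$ exceeds a sufficiently large universal constant, since otherwise the bounds are trivial.

Exchanging the classes and negating the marker replaces $h(t)$ by $\nu_0-t+h(t)$ and reverses the direction of $t$. This preserves concavity and differences between gain functions. We may therefore assume that $\nu_1\le\nu_0$, so that $m\le\nu_1\le2m$.

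**Representation of the sample.** Let $F=(\nu_0F_0+\nu_1F_1)/\nu$. For each observation $X$, take an independent standard uniform variable $V$ and put

$$
T=\nu\,\big\{1-F(X)+V\,(F(X)-F(X-))\big\}.
$$

Then $T$ has the continuous CDF $p$ among negative cases and $q$ among positive cases. The atoms of $F$ correspond to disjoint open *tie intervals* $\big(\nu(1-F(x)),\,\nu(1-F(x-))\big)$, on which $p$ and $q$ are affine.

Let $\Pi$ be the linear operator that replaces a function, on each tie interval, by the chord between its values at the endpoints. Let $\hat p^\circ$ and $\hat q^\circ$ be the empirical CDFs of $T$ in the two classes, and put $\hat p=\Pi\hat p^\circ$ and $\hat q=\Pi\hat q^\circ$.

Almost surely, $\hat R$ is the curve $t\mapsto(\hat p(t),\hat q(t))$ with its jumps filled in, and each jump is due to a single observation. Each of $\hat p$ and $\hat q$ is an average of the independent nondecreasing functions $t\mapsto P(T_i\le t\mid X_i)$.

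Define

$$
\mu_0=\nu_0\,p,\qquad\mu_1=\nu_1\,q=h,\qquad\xi_0=\nu_0(\hat p-p),\qquad\xi_1=\nu_1(\hat q-q),
$$

and

$$
\xi=\xi_0+\xi_1,\qquad Z(t,c)=\xi_1(t)-c\,\xi(t),\qquad L_y(t)=\log\big(\nu_1+\mu_y(t)\big).
$$

Primes denote the corresponding objects for the second study. In the design with one study, all primed processes are zero.

**Lemma 7.** *With probability at least $1-C/m$, for $y=0,1$ and all $0\le s\le t\le\nu$,*

$$
|\xi_y(t)-\xi_y(s)|\le C\Big\{\sqrt{\big(\mu_y(t)-\mu_y(s)\big)\,L_y(t)}+L_y(t)\Big\}, \tag{6}
$$

*and likewise for $\xi_y'$.*

*Proof.* Let $J=\lceil\nu_y\rceil$. Choose $0=t_0<\dots<t_J=\nu$ with $\mu_y(t_j)=j$ for $j<J$, and put $l_j=\log(\nu_1+j)$.

For $i<j$, the increment $\xi_y(t_j)-\xi_y(t_i)$ is a centred sum of independent variables with values in $[0,\nu_y/n_y]\subseteq[0,1]$. Their total mean, and hence their total variance, is at most $j-i$. By Bernstein's inequality the absolute increment is at most $C\{\sqrt{(j-i)\,l_j}+l_j\}$, except with probability $2(\nu_1+j)^{-3}$. Summed over all pairs $i<j$, these probabilities are at most $C/\nu_1$.

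Both $\xi_y+\mu_y$ and $\mu_y$ are nondecreasing, and $\mu_y$ increases by at most one on $[t_{j-1},t_j]$. Outside the exceptional event, the oscillation of $\xi_y$ on this interval is therefore at most $Cl_j$. Since $l_j\le2L_y(t)$ for $t$ in this interval, (6) follows. ∎

**Lemma 8.** *Let $H$ and $H'$ be the gain functions of $\hat R$ and $\hat R'$. On the event of Lemma 7, for every $k\in[0,\nu]$ there is a point $(s,c)\in\Gamma$ such that*

$$
H(k)-H'(k)\le Z(s,c)-Z'(s,c)+C\,m^{1/4}(\log m)^{3/4}.
$$

*The same holds with the two curves interchanged.*

*Proof.* In the weighted coordinates all jumps have size at most one. Hence there are $t,s\in[0,\nu]$ such that

$$
|t+\xi(t)-k|\le1,\qquad|h(t)+\xi_1(t)-H(k)|\le1,
$$

$$
|s+\xi'(s)-k|\le1,\qquad|h(s)+\xi_1'(s)-H'(k)|\le1 .
$$

Choose $c$ with $(s,c)\in\Gamma$. Then $h(t)-h(s)\le c\,(t-s)$ and $t-s\le\xi'(s)-\xi(t)+2$, so that

$$
H(k)-H'(k)\le Z(t,c)-Z'(s,c)+4. \tag{7}
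$$

It remains to replace $Z(t,c)$ by $Z(s,c)$. Let $\tau=\max(\nu_1,s,t)$. Applying (6) with left endpoint zero gives

$$
|t-s|\le|\xi(t)|+|\xi'(s)|+2\le C\sqrt{\tau\log\tau}\le\tau/2,
$$

where the last step uses that $m$ is large.

Every $(r,b)\in\Gamma$ with $r$ between $s$ and $t$ satisfies $b\le2\nu_1/\tau$. This is clear if $\tau=\nu_1$. Otherwise $r\ge\tau/2$, and $br\le h(r)\le\nu_1$. In particular $c\le2\nu_1/\tau$. Since $(\log\tau)/\tau$ is decreasing for $\tau\ge\nu_1$, we also get

$$
|h(t)-h(s)|\le C\,\nu_1\sqrt{(\log\tau)/\tau}\le C\sqrt{\nu_1\log\nu_1}.
$$

Now $L_1\le\log(2\nu_1)$ everywhere, and $L_0\le\log(2\tau)$ at $s$ and $t$. So (6) yields

$$
|\xi_1(t)-\xi_1(s)|\le C\,\nu_1^{1/4}(\log\nu_1)^{3/4}
$$

and

$$
c\,|\xi_0(t)-\xi_0(s)|\le C\,\nu_1\Big(\frac{\log\tau}{\tau}\Big)^{3/4}\le C\,\nu_1^{1/4}(\log\nu_1)^{3/4}.
$$

As $Z(\cdot,c)=(1-c)\,\xi_1-c\,\xi_0$, these bounds and (7) prove the claim. The argument is symmetric in the two curves. ∎

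For the Gaussian approximation we use Theorem 1 of Mason and van Zwet (1987). It states that the empirical CDF $E_n$ of $n$ independent standard uniform variables and a Brownian bridge $B$ can be constructed so that, with universal constants $C_1,C_2,C_3>0$,

$$
P\Big(\sup_{0\le v\le a/n}\big|n(E_n(v)-v)-\sqrt n\,B(v)\big|>C_1\log a+x\Big)\le C_2\,e^{-C_3x} \tag{8}
$$

for all $1\le a\le n$ and $x\ge0$.

Apply this construction independently to each sample, and generate the variables $T$ by quantile transformation. With the resulting bridges define

$$
\beta_0(t)=\nu_0\,n_0^{-1/2}B_0(p(t)),\qquad\beta_1(t)=\nu_1\,n_1^{-1/2}B_1(q(t)),
$$

and similarly $\beta_0'$ and $\beta_1'$. Put

$$
\bar G(t,c)=(1-c)\,(\Pi\beta_1-\Pi'\beta_1')(t)-c\,(\Pi\beta_0-\Pi'\beta_0')(t).
$$

**Lemma 9.** *The process $\bar G$ satisfies the assumptions of Corollary 2. With probability at least $1-C/m$,*

$$
\sup_\Gamma|Z-Z'-\bar G|\le C\log m .
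$$

*Proof.* The process $\bar G$ is centred Gaussian, and its paths are continuous because $\Pi$ and $\Pi'$ preserve continuity. If the operators $\Pi$ and $\Pi'$ are omitted, we obtain a process distributed as $G$, because the variance factors of $\beta_y$ and $\beta_y'$ add up to $\nu_y$.

For $r$ outside the tie intervals, the function $t\mapsto\operatorname{Cov}(\beta_y(t),\beta_y(r))$ is affine on each tie interval. So $\beta_y-\Pi\beta_y$ is uncorrelated with all such values $\beta_y(r)$. These values determine $\Pi\beta_y$, and therefore $\beta_y-\Pi\beta_y$ is independent of $\Pi\beta_y$. The same holds for the primed processes. This proves the first assertion.

For the second, let $w=n_y/\nu_y\ge1$. For $j=0,1,\dots$ apply (8) with

$$
a=\min(n_y,\,w\,2^j\nu_1),\qquad x=C_3^{-1}\log(2^j\nu_1).
$$

The exceptional probabilities add up to at most $C/\nu_1$. Let $\xi_y^\circ$ be defined like $\xi_y$, but with $\hat p^\circ$ and $\hat q^\circ$. Dividing by $w$ and using $(\log w)/w\le1$, we obtain

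$$
|\xi_y^\circ(t)-\beta_y(t)|\le C\log(2^j\nu_1)\qquad\text{whenever }\mu_y(t)\le2^j\nu_1 .
$$

Taking the smallest admissible $j$ gives $|\xi_y^\circ-\beta_y|\le CL_y$ everywhere. The function $L_y$ is concave on each tie interval, and so

$$
|\xi_y-\Pi\beta_y|=|\Pi(\xi_y^\circ-\beta_y)|\le C\,\Pi L_y\le C\,L_y .
$$

Finally, $c\le\min(1,\nu_1/t)$ on $\Gamma$, whence

$$
(1-c)L_1(t)+c\,L_0(t)\le\log(2\nu_1)+\min(1,\nu_1/t)\log(\nu_1+t)\le2\log(2\nu_1).
$$

The same estimates apply to the second study. ∎

*Proof of Theorem 4.* By Lemmas 7 to 9, with probability at least $1-C/m$,

$$
\Delta^+(\hat R,\hat R')\le\sup_\Gamma\bar G+\varepsilon_m,\qquad\Delta^+(\hat R',\hat R)\le\sup_\Gamma(-\bar G)+\varepsilon_m .
$$

Corollary 2, applied to $\bar G$ and $-\bar G$, gives (4) and (5) for either order of the curves. If $H\le H'+r$, then the least concave majorants satisfy the same inequality. This proves the claim about hulls.

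Now let $R$ be the diagonal and the markers continuous. In Lemma 8 we can always take $c=c_0=\nu_1/\nu$, and then $h(t)-h(s)=c_0(t-s)$. The proof of that lemma therefore bounds the absolute difference between $H(k)-H'(k)$ and $Z(s,c_0)-Z'(s,c_0)$. Every $s$ occurs, as we may take $k=s+\xi'(s)$. Hence

$$
\Delta(\hat R,\hat R')=\sup_s|\bar G(s,c_0)|+o_P(\sqrt m).
$$

There are no tie intervals, $d(s,c_0)=e(s,c_0)=0$, and $u(s,c_0)=s/\nu$. By (3), the process $\bar G(s,c_0)$ is distributed as $\sqrt m\,B(s/\nu)$. ∎

### A.3 The dominance test

*Proof of Corollary 5(d).* Suppose that $R$ lies nowhere above the concave curve $R'$. Let $\hat R^\circ$ be the empirical curve of the first study when ties are broken by the variables $T$. All vertices of $\hat R$ lie on $\hat R^\circ$, so $\operatorname{hull}\hat R$ lies nowhere above $\operatorname{hull}\hat R^\circ$.

The variables $U_i=p(T_i)$ for the negative cases and $V_j=q(T_j)$ for the positive cases are independent and standard uniform. Almost surely, positive case $j$ outranks negative case $i$ if and only if $(U_i,V_j)$ lies below $R$.

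Use the same uniform variables to generate a sample from a continuous marker with ROC curve $R'$, and let $\hat S$ be its empirical curve. Each negative case is then outranked by at least as many positive cases as before, and the order among the negative cases is unchanged. Thus $\hat R^\circ$ lies nowhere above $\hat S$, and

$$
\Delta^+(\operatorname{hull}\hat R,\operatorname{hull}\hat R')\le\Delta^+(\operatorname{hull}\hat S,\operatorname{hull}\hat R').
$$

Apply (5) to the right-hand side with $\lambda=\sqrt{\frac12\log(1/\alpha)}-\varepsilon_m/\sqrt m$. Since $\alpha\le0.4$, this value is at least $0.6$ once $m$ exceeds a universal constant. As $\lambda\mapsto e^{-2\lambda^2}$ is Lipschitz, the claim follows. ∎

### A.4 Minimax bounds

The lower bounds use the Bayesian argument of the Hájek–Le Cam theory, which Millar (1979) applied to shape-constrained CDFs. We need the following version, in which $\|\cdot\|$ is the maximum norm.

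**Lemma 10.** *Let $Q\subset\mathbb R^D$ be a cube of side $2A$. Consider a sequence of experiments with laws $P_{k,\theta}\ll P_{k,0}$ such that, under $P_{k,0}$ and uniformly in $\theta\in Q$,*

$$
\log\frac{\mathrm dP_{k,\theta}}{\mathrm dP_{k,0}}=\theta^\top\Sigma^{-1}W_k-\tfrac12\,\theta^\top\Sigma^{-1}\theta+o_P(1),
$$

*where $W_k$ converges in distribution to $W\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is nonsingular. Then for every $r>0$,*

$$
\liminf_k\ \inf_{\tilde\theta}\ \sup_{\theta\in Q}P_{k,\theta}\big(\|\tilde\theta-\theta\|>\lambda\big)\ge1-(1+r/A)^D\,P(\|W\|\le\lambda)-P(\|W\|>r).
$$

*Proof.* The minimax risk is at least the Bayes risk for the uniform prior on $Q$, which is at least

$$
E_{k,0}\ \inf_a\ \frac1{|Q|}\int_Q\mathbf 1\{\|\theta-a\|>\lambda\}\,\frac{\mathrm dP_{k,\theta}}{\mathrm dP_{k,0}}\,\mathrm d\theta .
$$

The nonnegative variable under the expectation converges in distribution, by the uniform expansion. By Fatou's lemma, the lower limit of the expectation is at least

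$$
1-\frac1{|Q|}\int_{\mathbb R^D}\sup_a\int_Q\mathbf 1\{\|\theta-a\|\le\lambda\}\,\phi_\Sigma(x-\theta)\,\mathrm d\theta\,\mathrm dx,
$$

where $\phi_\Sigma$ is the density of $W$. By Anderson's inequality the supremum is at most $P(\|W\|\le\lambda)$. The points $x$ within distance $r$ of $Q$ have total volume $(1+r/A)^D|Q|$. The remaining points contribute at most $P(\|W\|>r)$ to the subtracted term. ∎

If arbitrarily large cubes are available, letting $A\to\infty$ and then $r\to\infty$ gives the lower bound $P(\|W\|>\lambda)$.

*Proof of Theorem 6(a).* The upper bound, for the empirical curve and for its hull, follows from Theorem 4.

For the lower bound fix $J\ge2$. For $\theta\in\mathbb R^{J-1}$ let $g_\theta$ be the piecewise linear function on $[0,1]$ with $g_\theta(j/J)=\theta_j$ and $g_\theta(0)=g_\theta(1)=0$. Let $-X$ have the density $1+\sqrt m\,g_\theta'/n_1$ on $[0,1]$ among positive cases, and the density $1-\sqrt m\,g_\theta'/n_0$ among negative cases. Since $\sqrt m/n_y\le m^{-1/2}$, these are densities for all $\theta$ in a given cube once $m$ is large. The gain function is

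$$
h(t)=n_1t/n+\sqrt m\,g_\theta(t/n).
$$

It is concave when $g_\theta$ is. The corresponding values of $\theta$ form a cone with nonempty interior, which contains arbitrarily large cubes. An estimate of $h$ to within $\lambda\sqrt m$ yields an estimate of $\theta$ to within $\lambda$.

Let $W_k$ be $\sqrt m$ times the difference between the empirical CDFs of $-X$ in the positive and the negative class, evaluated at $1/J,\dots,(J-1)/J$. Under $\theta=0$ it converges in distribution to $(B(j/J))_{j=1}^{J-1}$. The covariance matrix $\Sigma_J$ of this vector satisfies $\theta^\top\Sigma_J^{-1}\theta=\int(g_\theta')^2$.

A second-order expansion of the log likelihood, together with $m/n_0+m/n_1=1$, gives the assumption of Lemma 10 with $\Sigma=\Sigma_J$. The cubic terms are $O(m^{-1/2})$, whatever the class proportions. Hence

$$
\liminf M(\lambda,\mathcal C)\ge P\Big(\max_j|B(j/J)|>\lambda\Big),
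$$

and the right-hand side tends to $1-K(\lambda)$ as $J\to\infty$. ∎

*Proof of Theorem 6(b).* The representation of the sample in Appendix A.2 does not use concavity. In weighted coordinates every point of $\hat R$ has the form $(\mu_0(t)+x_0,\ \mu_1(t)+x_1)$ with $|x_y|\le\sup|\xi_y^\circ|$. At this point the error in the gain function is

$$
x_1-\big\{h(t+x_0+x_1)-h(t)\big\}=(1-b)\,x_1-b\,x_0
$$

for some $b\in[0,1]$, because $h$ is nondecreasing and 1-Lipschitz. Thus

$$
\Delta(\hat R,R)\le\max_y\,\sup|\xi_y^\circ|,
$$

which is the argument behind Campbell's rectangles. The variables $n_y^{-1/2}\sup|\xi_y^\circ|$ are independent Kolmogorov statistics, and their laws do not depend on $F_0$ and $F_1$. Since $m/n_0\to\pi$ and $m/n_1\to1-\pi$, the upper bound follows.

For the lower bound fix $J\ge2$. Let $-X$ take the values $1,3,\dots,2J-1$ among negative cases and the values $2,4,\dots,2J$ among positive cases, with respective cumulative probabilities

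$$
p_j=\frac jJ+\frac{\sqrt m}{n_0}\,\theta_{0j},\qquad q_j=\frac jJ+\frac{\sqrt m}{n_1}\,\theta_{1j},\qquad j=1,\dots,J-1 .
$$

The ROC curve is a staircase. For $\theta$ in a fixed cube and large $n$, the point $s_j=nj/J-n_1/(2J)$ belongs to the vertical step at $p_j$, and the point $t_j=nj/J+n_0/(2J)$ belongs to the horizontal step at $q_j$. Consequently,

$$
h(s_j)=s_j-n_0\,j/J-\sqrt m\,\theta_{0j},\qquad h(t_j)=n_1\,j/J+\sqrt m\,\theta_{1j}.
$$

Again an estimate of $h$ to within $\lambda\sqrt m$ yields an estimate of $\theta$ to within $\lambda$.

The two independent multinomial samples satisfy the assumption of Lemma 10, with $\Sigma$ block diagonal with blocks $\Sigma_J/\pi$ and $\Sigma_J/(1-\pi)$. Therefore

$$
\liminf M(\lambda,\mathcal C)\ge1-P\Big(\max_j|B(j/J)|\le\lambda\sqrt\pi\Big)\,P\Big(\max_j|B(j/J)|\le\lambda\sqrt{1-\pi}\Big).
$$

Letting $J\to\infty$ completes the proof. ∎
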